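# Gait Composition with a Single Stride Map: Turning without Dwell Time for a Generic 3D Biped with Passive Yaw and Pitch

Claude

*Autonomous unpublished manuscript*

**Abstract**—Planners that compose limit-cycle gaits treat each turning angle as a different dynamical system, and limit the switching rate to contain the resulting transients. This paper examines how far that limitation can be removed. We study the nine-degree-of-freedom biped of Narkhede, Motahar, Veer and Poulakakis under virtual holonomic constraints. For almost all link parameters, an open dense set of its postures is nondegenerate in an explicit sense. We prove that a gait passing through one such posture, after its post-impact correction has ended, can be made to turn by any prescribed angle with *exactly the same* reduced stride map. A library built in this way from one stable gait needs no dwell time and retains the entire basin of attraction. For small angles, strict torque and friction margins are preserved; for large angles, such limits are disregarded. We also prove that matching the fixed points is not enough. Under three conditions on a base gait, and again without torque or friction limits, we construct for every $N$ two gaits that share their fixed point, have arbitrarily small multipliers, and are unstable when alternated every $N$ strides.

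## I. Introduction

A dynamic walker can navigate by choosing, at each stride, one member of a library of periodic gaits. Each gait has its own stride map, so changing direction also changes the dynamics that keep the robot upright. Narkhede, Motahar, Veer and Poulakakis [1] model this coupling as a switching system with multiple equilibria. They confine its state to an explicit trapping region under a dwell-time constraint, and they shorten the dwell time by designing turning gaits with nearby fixed points.

### A. Main themes and connection to earlier results

Two questions arise from [1]. Must a turning gait disturb the stride map at all? Does a well-designed set of fixed points suffice for fast switching? Under the conditions below, the answer to both is no, for the robot and the form of output used in [1].

- *Steering can leave the stride map unchanged* (Theorem 1). The gait must pass through one nondegenerate posture. The identity then holds on the whole domain of the map, with a fixed constraint for each angle. For a stable base gait, the dwell-time bound of [1] becomes zero and practical stability becomes convergence to a point.
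- *Fixed points and convergence rates give no dwell-time bound* (Theorem 2). Under three conditions on a base gait, two gaits with the same fixed point and arbitrarily fast convergence can need an arbitrarily long dwell time.

Small turning angles require only changes that are small with all their derivatives. Large angles, and the examples of Theorem 2, use fast joint oscillations of small amplitude. These are solutions of the model in [1], but we do not claim that they respect torque or friction limits.

### B. Related work

*1) Steering limit-cycle walkers:* Hybrid zero dynamics (HZD) was developed for planar robots in [2] and applied to 3D walking in [3]. Event-based updates of the constraints are used for steering in [4], [5]. The closest design to ours is [1, Appendix C], which builds on [6] and keeps the fixed point in place to first order in the turning angle. The drift caused by switching is reduced in [7] by predicting the transients. Constraints are tuned numerically for stability in [8]. We know of no earlier construction of distinct turning gaits with identical stride maps by fixed holonomic constraints.

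*2) Switching among gaits:* Dwell-time conditions for gait composition appear in [6], [9], and a general theory for multiple equilibria in [10]. For planar HZD walkers, gaits that share their impact have affine stride maps with a common slope, and arbitrary switching is safe under a domain condition [11]. Theorem 2 shows that this fails in 3D. That stable matrices can be unstable under switching is classical [12]; our contribution is to realize such matrices in the biped.

*3) Motion generated by oscillation:* Reorientation by small loops in shape space is the mechanism of the falling cat [13]. Our averaging lemma is of the type in [14], [15]. The small-angle argument follows the second-order open mapping principle [16, Ch. 20]. We prove the versions that we need.

*Notation:* Dots denote derivatives in time, and primes denote derivatives in the phase $\theta$. The Lie bracket is $[f,g]=Dg\,f-Df\,g$.

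## II. Overview: Steering and Stride Maps

### A. Problem formulation

The robot is that of [1, Section V]. It has a torso and two identical legs with one-axis knees and two-axis hips. The stance ankle has yaw $q_1$, pitch $q_2$ and roll $q_3$, applied in this order, so the pitch axis is horizontal. Only $q_1$ and $q_2$ are passive. We call $r=(q_2,\dots,q_9)$ the *posture*. The phase is $\theta=-q_2-q_4/2$, where $q_4$ is the stance knee angle.

In each step, feedback imposes

$$(q_3,\dots,q_9)=h_{\rm d}(\theta)+h_{\rm c}+h_{\rm s}(\theta). \tag{1}$$

The correction $h_{\rm c}$ absorbs the post-impact error and vanishes after some phase [3]. We call the rest of the step its *terminal arc*. On this arc, the posture follows a smooth curve $r(\theta)$ that does not depend on the state.

Two conditions are imposed in [1]. Condition C.1 is invariance of the zero dynamics under impact. Condition C.2 is that all gaits meet the switching surface in one two-dimensional set $\mathcal S\cap\mathcal Z$. The *reduced stride map* $P$ acts on the states $z\in\mathcal S\cap\mathcal Z$ from which two steps are completed with $\dot\theta>0$.

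A *gait* is a controller of the form (1) that satisfies C.1 and has an invertible decoupling matrix, together with a fixed point $z^*$ near which $P$ is smooth. As in [1], we start from a base gait, for which $h_{\rm s}=0$.

**Definition 1.** A *steering term* is a smooth function $h_{\rm s}$, supported in the interior of the terminal arcs, that keeps the decoupling matrix invertible and the swing foot above the ground.

A steering term changes nothing near either impact. Hence C.1 and C.2 hold for every library obtained in this way. A plan $\sigma$ then produces the system

$$z_{k+1}=P_{\sigma(k)}(z_k). \tag{2}$$

Subject to a set inclusion, [1, Theorem 1] traps the solutions of (2) in a union of Lyapunov sublevel sets whenever the dwell time is at least $\ln\mu/\ln(1/\lambda)$. Here $\lambda$ is the decay factor of the Lyapunov functions and $\mu\ge1$ bounds their ratios.

### B. Difficulties and approach

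Preserving a fixed point takes two scalar equations. Preserving $P$ takes an identity between functions, and no closed form for $P$ is available.

We work with the differential equation behind $P$. Up to a rescaling, it is determined by three functions of the phase. Prescribing these, the phase itself and the steering rate leaves three of the eight posture velocities free. We show that loops in the free directions return the posture and the rescaling exactly to their original values, while a net yaw remains.

## III. The 3D Biped: Properties of the Zero Dynamics

### A. Dynamics: Momentum balance

Use the frame that is centered at the stance foot and rotates with $q_1$. Its $Z$-axis is vertical and its $Y$-axis is the pitch axis. The position $\mathrm p=(X,Y,Z)$ of each material point is a function of $r$. Integrating over the mass of the robot, set

$$\ell=\int \mathrm p\times d\mathrm p,\qquad I=\int (X^2+Y^2),\qquad G=g\int X,$$

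$$a=-\frac1I\int YZ,\qquad b=-\frac1I\int XZ,\qquad \chi=\frac{b}{IG}.$$

The components $\ell_X,\ell_Y,\ell_Z$ are one-forms on the space of postures. We combine them into

$$\alpha=\ell_Y-a\ell_Z,\quad \beta=\ell_X-b\ell_Z,\quad \gamma=-\ell_Z/I,\quad \varphi=b\gamma+\beta/I+da. \tag{3}$$

Let $L$ be the angular momentum about the vertical through the stance foot, and let $\xi=\alpha(\dot r)$.

**Proposition 1.** *On a terminal arc, the decoupling matrix is invertible if and only if $\alpha(r')\neq0$. The momentum $L$ is constant throughout a step. On the terminal arc, while $\dot\theta>0$,*

$$\xi'=A\xi+BL+F\,\frac{1-\chi L^2}{\xi},\qquad q_1'=\gamma(r')+\frac{L\,\alpha(r')}{I\xi}, \tag{4}$$

*where*

$$A=-\frac{\beta(r')\gamma(r')}{\alpha(r')},\qquad B=-\varphi(r'),\qquad F=G\,\alpha(r').$$

The proof is in Appendix A. The product $F\chi=b\,\alpha(r')/I$ is smooth even where $G=0$. We orient the $X$-axis so that $\alpha(r')>0$. Then $\xi>0$, and $(L,\xi)$ are coordinates on the zero dynamics at each phase. The first equation in (4) is an Abel equation, and it carries the entire effect of the terminal arc on $P$.

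### B. Geometry: Nondegenerate postures

**Definition 2.** A posture with $IG\ne0$ is *nondegenerate* if the following hold there:

- N.1) The six one-forms $d\theta,d\chi,\alpha,\varphi,\gamma,\beta$ are linearly independent.
- N.2) The two-forms $d\alpha,d\varphi,d\gamma$ are linearly independent on the three-dimensional common kernel $\mathcal E$ of the first five.

Both conditions are rank tests at a single posture. Condition N.2 says that $\mathcal E$ and its Lie brackets span $\ker d\theta\cap\ker d\chi$.

**Proposition 2.** *For all lengths and inertial parameters outside a proper algebraic set, the nondegenerate postures form an open dense set. This holds for general rigid links, and also within the family in which each link is a point mass at its center.*

The proof is in Appendix A. The point-mass family is the one used in [3]. For such parameters, an arbitrarily small smooth change of any gait makes its terminal arc pass through a nondegenerate posture.

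### C. Control: Prescribing the Abel equation

A *window* is a sufficiently short compact interval $J$, interior to a terminal arc and centered at a phase where $r(\theta)$ is nondegenerate. Write $\chi_0(\theta)=\chi(r(\theta))$.

**Proposition 3.** *Let $J$ be a window. Let $\tilde A,\tilde B,\tilde F$ be smooth on $J$ and equal to $A,B,F$ near its ends, with $\tilde F/F>0$. Let $\eta^*>0$ be a solution on $J$, for $L=L^*$, of*

$$\eta'=\tilde A\eta+\tilde BL+\tilde F\,\frac{1-\chi_0L^2}{\eta}. \tag{5}$$

*(i) For every $\Psi\in\mathbb R$ and $\delta>0$, there are a steering term supported in $J$, with $\sup|h_{\rm s}|<\delta$, and a smooth function $s$ vanishing near the ends of $J$, with two properties. First, $\xi=e^s\eta$ transforms the new Abel equation into (5) for every $L$. Second, the yaw gained over $J$ along $(L^*,e^s\eta^*)$ is $\Psi$.*

*(ii) Suppose that $(\tilde A,\tilde B,\tilde F)=(A,B,F)$, and let $\Psi_0$ be the original yaw gain along $(L^*,\eta^*)$. There are constants $\psi_0>0$ and $c_0,c_1,\dots$ such that, for $|\psi|\le\psi_0$, both properties can be achieved with $\Psi=\Psi_0+\psi$ and*

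$$\|h_{\rm s}\|_{C^n}+\|s\|_{C^n}\le c_n\sqrt{|\psi|}\quad\text{for all } n.$$

The proof is in Appendix B. Since $s$ vanishes at both ends, the robot crosses the window exactly as (5) dictates, while the yaw gain is chosen independently.

## IV. Gait Composition with and without Dwell Time

### A. Steering with a single stride map

**Theorem 1.** *Consider a gait with reduced stride map $P$ and fixed point $z^*$. Assume that one of its terminal arcs contains a nondegenerate posture in its interior.*

*(i) For every $\psi\in\mathbb R$ and $\delta>0$, there is a steering term with $\sup|h_{\rm s}|<\delta$ whose reduced stride map is $P$, with the same domain. At $z^*$, its heading change per stride exceeds that of the original gait by exactly $\psi$.*

*(ii) There are constants $\psi_0>0$ and $c_0,c_1,\dots$ such that, for $|\psi|\le\psi_0$, the same stride map and heading change are obtained with $\|h_{\rm s}\|_{C^n}\le c_n\sqrt{|\psi|}$ for all $n$.*

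The proof is in Appendix C. Torques and contact forces depend continuously on $(r,r',r'',L,\xi)$. Consequently, in part (ii), every strict torque, friction or unilateral-contact inequality that holds along the strides from a compact set of states persists for small $|\psi|$.

**Corollary 1.** *Let the gait of Theorem 1 walk straight and be exponentially stable. For any finite list of turning angles, there is a library satisfying C.1 and C.2 that realizes these angles and has $P_p=P$ for all $p$. For every plan $\sigma$ and every $z_0$ in the basin of attraction of the straight gait,*

$$z_k=P^k(z_0)\longrightarrow z^*.$$

*If $z_0=z^*$, the robot's poses are exactly those obtained by composing the nominal displacements of the gaits.*

This follows by applying Theorem 1 once for each angle. The small-angle qualification on torque and friction carries over.

In [1, Theorem 1], one Lyapunov function now serves all gaits. Thus $\mu=1$, the dwell-time bound is zero, and every small sublevel set is a trapping region. None of these quantities depends on the number of gaits or on their turning angles.

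The conclusion also reaches beyond the reduced system. The correction of [3] exactly absorbs any small post-impact error. With it, pre-impact states near the orbit arrive at the window on the constraint, even if they lie outside $\mathcal S\cap\mathcal Z$. The 17-dimensional stride maps of the library therefore coincide near the fixed point as well.

Under a rank condition, one could match a stride map near $z^*$ by recomputing constraint parameters from the measured state at every stride. Theorem 1 needs no such feedback, and its identity is global.

### B. A lower bound for gaits with a common fixed point

We use three conditions on the base gait, which need not be stable.

- H.1) The interior of each terminal arc contains a nondegenerate posture with $G>0$ and one with $G<0$.
- H.2) The Jacobian $DP(z^*)$ is nonsingular.
- H.3) At the mid-stride impact, the post-impact value of $L$ depends on the pre-impact value of $\xi$.

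Apart from nondegeneracy, H.1 asks that the center of mass cross over the pitch axis after the correction has ended. The correction vanishes on the periodic orbit, so it can be shortened without changing that orbit.

**Theorem 2.** *Consider a gait satisfying H.1–H.3. For every integer $N\ge1$ and all $\rho,\delta\in(0,1)$, there are two gaits, given by steering terms with $\sup|h_{\rm s}|<\delta$, such that:*

*(i) both have the fixed point $z^*$ and the same nominal displacement as the base gait;*

*(ii) the Jacobians of both stride maps at $z^*$ have spectral radius below $\rho$;*

*(iii) $z^*$ is unstable for (2) when the two gaits alternate every $N$ strides.*

The proof is in Appendix C. The signal in (iii) has both fixed and average dwell time $N$. Under it, no sufficiently small neighborhood of $z^*$ is a trapping region, however small the neighborhood of initial states. Hence C.1, C.2, the fixed points and the multipliers of the individual gaits cannot yield a dwell-time bound for local stability.

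A coupling condition such as H.3 is necessary. If it fails at both impacts, all Jacobians are lower triangular in $(L,\xi)$. Finitely many exponentially stable gaits with a common fixed point are then locally stable under arbitrary switching [12].

## V. Conclusion

For the biped of [1] with generic parameters, and a gait through a nondegenerate posture, turning does not require multiple equilibria or even multiple stride maps. Under H.1–H.3, on the other hand, making the equilibria coincide does not bound the dwell time.

We have not estimated the largest angle attainable under given torque and friction limits. We have also not tested our hypotheses on the numerical gait of [1], whose parameters are not listed there. Finally, the construction relies on the actuated ankle roll, and the fully passive ankle remains open.

## Appendix A: Proofs of Propositions 1 and 2

### A. Proof of Proposition 1

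In the rotating frame, the angular momentum about the foot is

$$\Lambda=\ell(\dot r)+\dot q_1\,I\,(b,a,1).$$

Since $L=\Lambda_Z$, definition (3) gives

$$\dot q_1=L/I+\gamma(\dot r),\qquad \Lambda_X=\beta(\dot r)+bL,\qquad \Lambda_Y=\xi+aL.$$

The ankle transmits no torque about the yaw and pitch axes. The balance of angular momentum along these axes reads $\dot L=0$ and $\dot\Lambda_Y+\dot q_1\Lambda_X=G$. Therefore

$$\dot\xi=G-\frac bI L^2-L\,\varphi(\dot r)-\beta(\dot r)\gamma(\dot r).$$

On the constraint, $\dot r=r'\dot\theta$ and $\dot\theta=\xi/\alpha(r')$. Dividing by $\dot\theta$ gives (4).

The decoupling matrix is singular exactly when some nonzero velocity tangent to the constraint has zero momentum in both passive coordinates, that is, $L=\xi=0$. On the constraint, $L=I\dot q_1+\ell_Z(r')\dot\theta$ and $\xi=\alpha(r')\dot\theta$. Such a velocity exists exactly when $\alpha(r')=0$. ∎

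### B. Proof of Proposition 2

After powers of $I$ and $G$ are cleared, the failure of nondegeneracy is a system of polynomial equations in the parameters and in the sines and cosines of $r$. For N.2, one sees this by wedging each two-form with the five one-forms that define $\mathcal E$.

It therefore suffices to find one parameter value and one posture where the equations do not all hold. The parameter value may lie on the boundary of the physical range, and the posture need not be usable for walking. The other support phase is treated by reflection.

By (3), the forms $\alpha,\varphi,\gamma$ have the same span as $\ell_Y,\ \ell_Z,\ \ell_X+I\,da$. Condition N.2 is unaffected by this change of basis.

*The posture.* Take zero hip width, massless thighs, and shins and thighs of length 2. Put unit masses at the centers of the shins, and on the torso at distance 1 from the hip. Place the robot in the plane $Y=0$, with $(X,Z)$-coordinates as follows:

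- stance knee $(0,2)$, hip $(2,2)$ and swing knee $(2,0)$;
- stance shin mass $(0,1)$, torso mass $(3,2)$ and swing shin mass $(1,0)$.

Listing the masses in this order, $X=(0,3,1)$ and $Z=(1,2,0)$. Thus $I=10$, $\sum XZ=6$, $\sum X=4$ and $a=0$.

The five sagittal joints move the masses within the plane, and the three roll joints move them along $Y$. The forms $d\theta,d\chi,\ell_Y$ vanish on lateral motions. The forms $\ell_Z,\ell_X,da$ vanish on sagittal motions.

*Sagittal motions.* Those with $d\theta=0$ are parametrized by four free numbers:

$$\delta X=(n_1,\,2n_1,\,n_2),\qquad \delta Z=(0,\,n_3,\,n_4).$$

On them,

$$\ell_Y=5n_1-3n_3-n_4,\qquad \frac{d\chi}{\chi}=\frac{5n_1+3n_3+n_4}{6}-\frac{2(6n_1+n_2)}{5}-\frac{3n_1+n_2}{4}.$$

When $\ell_Y=0$, the second expression equals $-(89n_1+39n_2)/60$. So the two forms are independent, and their common kernel is spanned by

$$e_1:\ \delta X=(0,0,0),\ \ \delta Z=(0,1,-3),$$

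$$e_2:\ \delta X=(39,78,-89),\ \ \delta Z=(0,65,0).$$

*Lateral motions.* The ankle roll moves the first mass. The stance hip roll fixes the first mass and moves the second. The swing hip roll moves only the third. Hence $\delta Y\in\mathbb R^3$ is arbitrary, and

$$\ell_Z=X\cdot\delta Y,\qquad \ell_X=I\,da=-Z\cdot\delta Y.$$

The forms $\ell_Z$ and $\ell_X+I\,da$ are independent. Their common kernel is spanned by $e_3:\ \delta Y=(-2,1,-3)$.

*Condition N.2.* The five defining forms are therefore independent, and $\mathcal E=\operatorname{span}(e_1,e_2,e_3)$. At this posture $da$ vanishes on $\mathcal E$, so $d(I\,da)=dI\wedge da$ does too. We have

$$d\ell_Y=2\sum dZ\wedge dX,\qquad d\ell_Z=2\sum dX\wedge dY,\qquad d\ell_X=2\sum dY\wedge dZ.$$

Evaluating these three forms (rows) on $(e_1,e_2),(e_1,e_3),(e_2,e_3)$ (columns) gives

$$2\begin{bmatrix}345&0&0\\0&0&267\\0&-10&-65\end{bmatrix}.$$

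This matrix is nonsingular, so N.2 holds here and at all nearby postures.

*Condition N.1.* On $\mathcal E$ we have $\beta=-I\,da$. Suppose that $\beta$ vanished on $\mathcal E$ throughout a neighborhood of our posture. Then $da$ would annihilate $\mathcal E$ and its brackets, so by N.2 it would be a combination of $d\theta$ and $d\chi$. But $da$ is nonzero on lateral motions, where $d\theta$ and $d\chi$ vanish. Hence some nearby posture satisfies both N.1 and N.2. ∎

## Appendix B: Proof of Proposition 3

### A. An auxiliary control system

Choose the window so that $r(J)$ lies in a connected open set $U$ of nondegenerate postures with the following properties:

- The swing foot is above the ground on $U$.
- There are coordinates $(\theta,\chi,y)$ on $U$, with $y\in\mathbb R^6$.
- There is a frame $E_1,E_2,E_3$ of $\mathcal E$ on $U$ with $\beta(E_1)\ne0$.

Let $D_1,\dots,D_5$ be vector fields dual to $d\theta,d\chi,\alpha,\varphi,\gamma$. With inputs $u\in\mathbb R$ and $w\in\mathbb R^3$, and with $\tilde\alpha=e^{2s}\tilde F/G(\tilde r)$, consider

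$$\begin{aligned}
\tilde r'&=D_1+\chi_0'D_2+\tilde\alpha D_3-e^s\tilde BD_4+uD_5+\textstyle\sum_i w_iE_i,\\
s'&=-u\,\beta(\tilde r')/\tilde\alpha-\tilde A,\\
q_1'&=u+\frac{L^*e^s\tilde F}{G(\tilde r)I(\tilde r)\,\eta^*}.
\end{aligned}\tag{6}$$

At the left end of $J$, start from $\tilde r=r$, $s=0$ and $q_1=0$.

Along any solution, $\tilde r(\theta)$ has phase $\theta$ and satisfies $\chi(\tilde r)=\chi_0$ and $\alpha(\tilde r')=\tilde\alpha>0$. By Proposition 1, it is a constraint with invertible decoupling matrix, and its Abel coefficients are

$$\tilde A+s',\qquad e^s\tilde B,\qquad e^{2s}\tilde F.$$

Thus $\xi=e^s\eta$ yields (5). Also, $q_1$ is the yaw gained along $(L^*,e^s\eta^*)$.

When the coefficients are the original ones, $(r,0)$ solves the first two equations for certain inputs $(u_0,w_0)$. Let $y_0(\theta)$ be its $y$-coordinate. All inputs below equal $(u_0,w_0)$ near the ends of $J$. If $(\tilde r,s)=(r,0)$ at the right end, uniqueness gives this equality near both ends, and $\tilde r$ defines a steering term. It remains to control the endpoint.

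In the state $x=(y,s,q_1)\in\mathbb R^8$, system (6) has the form

$$x'=f(\theta,x,u)+\sum_iw_i\,g_i(\theta,x,u),\qquad g_i=\big(E_i,\,-u\beta(E_i)/\tilde\alpha,\,0\big). \tag{7}$$

Brackets are taken in $x$, with $\theta$ and $u$ frozen. By N.2, the $y$-parts of the $g_i$ and $[g_i,g_j]$ span $\mathbb R^6$. The vector $\partial_ug_1$ is a nonzero multiple of the $s$-direction. Therefore

$$g_i,\quad [g_i,g_j],\quad \partial_ug_1\quad\text{span the hyperplane }\{dq_1=0\}. \tag{8}$$

Moreover, the $q_1$-component of $\partial_uf$ equals 1.

### B. Averaging

Let $c$ and $v=(v_0,v_{12},v_{13},v_{23})$ be smooth functions of $\theta$ that vanish near the ends of $J$. Put $\tau=\theta/\varepsilon^2$ and $(n_{12},n_{13},n_{23})=(2,3,4)$, and let $\mathbf e_i$ be the standard basis of $\mathbb R^3$. Define the input variation

$$o_\varepsilon(c,v)=\big(2\varepsilon v_0\cos\tau,\ \varepsilon^{-1}W\big),$$

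$$W=c\cos\tau\,\mathbf e_1+\sum_{i<j}\big(c\cos(n_{ij}\tau)\,\mathbf e_i+2n_{ij}v_{ij}\sin(n_{ij}\tau)\,\mathbf e_j\big).$$

It is linear in $(c,v)$. The associated averaged system, with all fields evaluated at $u=\bar u$, is

$$\bar x'=f+\sum_i\bar w_ig_i+c\Big(v_0\,\partial_ug_1+\sum_{i<j}v_{ij}[g_i,g_j]\Big). \tag{9}$$

**Lemma 1.** *Let $\bar u,\bar w,c,v$ depend smoothly on $\theta$ and on a parameter ranging over a compact set. Suppose that (9) has a solution on $J$ for each parameter value. Then, for small $\varepsilon$, so does (7) with inputs $(\bar u,\bar w)+o_\varepsilon(c,v)$. As $\varepsilon\to0$, these solutions converge uniformly to those of (9), and their endpoints converge in $C^2$ with respect to the parameter.*

*Proof.* With these inputs, (7) reads $x'=\varepsilon^{-1}Q+f_0+O(\varepsilon)$, where

$$Q=\sum_iW_ig_i,\qquad f_0=f+\sum_i\bar w_ig_i+2v_0\cos\tau\sum_iW_i\,\partial_ug_i.$$

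Let $Q^\sharp$ be the primitive of $Q$ in $\tau$ with zero mean. Distinct frequencies are orthogonal, so the mean of $DQ\,Q^\sharp$ over $\tau$ is $c\sum v_{ij}[g_i,g_j]$. The mean of the last term of $f_0$ is $cv_0\,\partial_ug_1$. Hence the mean $\bar f$ of $f_0+DQ\,Q^\sharp$ is the right side of (9).

Let $R$ be the primitive in $\tau$, with zero mean, of $f_0+DQ\,Q^\sharp-\bar f$. The substitution

$$x=\hat x+\varepsilon Q^\sharp(\theta,\tau,\hat x)+\varepsilon^2R(\theta,\tau,\hat x)$$

gives $\hat x'=\bar f(\theta,\hat x)+O(\varepsilon)$. The remainder is smooth and periodic in $\tau$. So the bound $O(\varepsilon)$ also holds, on compact sets, for its derivatives in $\hat x$ and in the parameter.

The substitution is the identity near the ends of $J$. Gronwall's inequality, applied to the equation and to its first two variational equations, finishes the proof. ∎

We will use one more fact about (9). Where $c=1$, the derivative of its right side with respect to $(\bar u,\bar w,v)$ is onto $\mathbb R^8$, by (8) and the sentence following it. Hence, along any solution, there is a linear family of smooth variations of these inputs, indexed by $\nu\in\mathbb R^8$ and supported where $c=1$, whose first-order effect on the endpoint is $\nu$. We call it a *normalized family*.

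### C. Proof of part (i)

Let $\bar u$ be $u_0$ plus a bump function. Let $\bar x=(y_0,0,\bar q_1)$, where $\bar q_1$ solves the last equation of (6) with $\tilde r=r$, $s=0$ and $u=\bar u$. Choose the bump so that $\bar q_1$ ends at $\Psi$.

The residual $\bar x'-f-\sum w_{0,i}g_i$ has zero $q_1$-component and vanishes near the ends of $J$. By (8), there are smooth $\bar w-w_0$ and $v$, vanishing near the ends, for which $\bar x$ solves (9). Here $c$ is a cutoff equal to 1 on an interval containing their supports.

Add a normalized family, and let $\bar e(\nu)$ be the endpoint of (9). For all small $\varrho>0$,

$$|\bar e(\nu)-\bar e(0)-\nu|\le\varrho/2\qquad\text{when }|\nu|\le\varrho.$$

By Lemma 1, the true endpoint $e_\varepsilon(\nu)$ is within $\varrho/2$ of $\bar e(\nu)$ for small $\varepsilon$. The map $\nu\mapsto\nu-e_\varepsilon(\nu)+\bar e(0)$ then sends this ball into itself. Brouwer's theorem gives $\nu$ with $e_\varepsilon(\nu)=\bar e(0)$, which is the required endpoint. Taking $\varrho$ and then $\varepsilon$ small makes $\sup|h_{\rm s}|<\delta$. ∎

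### D. Proof of part (ii)

Now the original motion solves both (7) and (9), with inputs $(u_0,w_0)$ and $v=0$. Let $e_0$ be its endpoint. Fix a cutoff $c$ equal to 1 on some interval, and a normalized family $(m(\nu),v(\nu))$, where $m$ is the variation of $(\bar u,\bar w)$.

Let $\mathcal L$ be the derivative of the endpoint of (7) with respect to smooth input variations that vanish near the ends of $J$. It need not be onto. Let $\mathcal L^+$ be a linear right inverse on its range.

For $|\nu|\le1$, small $t$, and small $\zeta$ in the range of $\mathcal L$, let $e_\varepsilon(t,\nu,\zeta)$ be the endpoint of (7) under the variation

$$t\,o_\varepsilon(c,v(\nu))+t^2m(\nu)+\mathcal L^+\zeta.$$

Apply Lemma 1 with $(tc,tv)$ in place of $(c,v)$. It shows that $e_\varepsilon$ converges in $C^2$ to a function $\bar e$ with

$$\bar e(t,\nu,0)=e_0+t^2\nu+O(t^4).$$

In particular, $\zeta_\varepsilon(\nu):=\partial_te_\varepsilon(0,\nu,0)=\mathcal L\,o_\varepsilon(c,v(\nu))$ tends to zero uniformly in $\nu$. Define

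$$\Phi_\varepsilon(t,\nu)=e_\varepsilon\big(t,\nu,-t\zeta_\varepsilon(\nu)\big).$$

Then $\Phi_\varepsilon(0,\nu)=e_0$ and $\partial_t\Phi_\varepsilon(0,\nu)=0$ exactly. The $C^2$ convergence, together with $\zeta_\varepsilon\to0$, gives $\tfrac12\partial_t^2\Phi_\varepsilon(0,\nu)\to\nu$ uniformly.

Fix $\varepsilon$ so that the error in this limit is at most $1/4$. For all small $t\ne0$,

$$\big|t^{-2}(\Phi_\varepsilon(t,\nu)-e_0)-\nu\big|\le\tfrac12\qquad\text{when }|\nu|\le1.$$

By Brouwer's theorem, the image of $\Phi_\varepsilon(t,\cdot)$ contains the ball of radius $t^2/2$ about $e_0$. With $t=\sqrt{2|\psi|}$, it contains $e_0+(0,0,\psi)$.

Since $\varepsilon$ is fixed, the input variation is $O(t)$ in every $C^n$ norm. By (6), so are $\tilde r-r$ and $s$. ∎

## Appendix C: Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

Take a window at the nondegenerate posture. Apply Proposition 3 with the original coefficients, with $(L^*,\eta^*)$ the periodic motion, and with $\Psi=\Psi_0+\psi$.

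For every $L$, multiplication by $e^s$ is a bijection between the positive solutions of the old and new Abel equations on $J$. It is the identity near both ends. Thus the same states cross the window, and they leave it with the same $(L,\xi)$.

Near the exit the two constraints agree. So the exit postures, the posture velocities and $\dot q_1$ agree too, and only $q_1$ differs. The dynamics, impacts and controller are invariant under rotation about the vertical through the stance foot. The rest of the stride is therefore a rotated copy of the original one.

Hence the reduced stride map and its domain are unchanged. At $z^*$, the angle of rotation is $\psi$. Parts (i) and (ii) follow from the corresponding parts of Proposition 3. ∎

### B. Proof of Theorem 2

*1) The Jacobian of one arc.* Let $(L,\xi(\theta))$ denote the periodic motion on a terminal arc. The variational equation of (4) is $\delta\xi'=p\,\delta\xi+q\,\delta L$, with

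$$p=A-F(1-\chi_0L^2)/\xi^2,\qquad q=B-2F\chi_0L/\xi.$$

The Jacobian across the arc, which ends at $\theta^-$, is

$$T=\begin{bmatrix}1&0\\T_{21}&T_{22}\end{bmatrix},\qquad T_{22}=e^{\int p},\qquad T_{21}=\int q(\theta)\,e^{\int_\theta^{\theta^-}p}\,d\theta. \tag{10}$$

We claim that steering terms with $\sup|h_{\rm s}|<\delta$ realize every such matrix with $T_{22}>0$, while preserving the nominal exit state and yaw gain.

By H.1, the arc has one window with $G>0$ and one with $G<0$. Given smooth $\hat p,\hat q$ supported in their interiors, add to $F,A,B$ the functions

$$\hat F=-\tfrac12\xi(\hat p\xi+\hat qL),\qquad \hat A=\hat p+\hat F\,\frac{1-\chi_0L^2}{\xi^2},\qquad \hat B=\hat q+\frac{2\hat F\chi_0L}{\xi}.$$

This adds $\hat p,\hat q$ to $p,q$. It preserves the nominal solution, because

$$\hat A\xi+\hat BL+\hat F(1-\chi_0L^2)/\xi=\hat p\xi+\hat qL+2\hat F/\xi=0.$$

Since $F$ has the sign of $G$, the requirement $(F+\hat F)/F>0$ holds whenever $G\hat p\le0$ and $G\hat qL\le0$.

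First choose $\hat p$ as a bump of one sign that gives the desired $T_{22}$, and place it in a window where $G\hat p\le0$. Then choose $\hat q$ as a bump of one sign that gives the desired $T_{21}$, and place it in a window where $G\hat qL\le0$. By (10), the sign required of each bump does not depend on where it is placed. Applying Proposition 3(i) in both windows, with the original yaw gains, proves the claim.

*2) The Jacobian of a stride.* In the coordinates $(L,\xi)$,

$$DP(z^*)=T_2K_2T_1K_1.$$

Here $T_i$ belongs to the terminal arc of step $i$, and $K_i$ to the impact and correction that precede it. Steering terms that preserve the nominal exit states do not change $K_i$. By H.2, both $K_i$ are invertible. The impact is linear in the velocities and $L$ is conserved during the correction, so H.3 gives $(K_2)_{12}\ne0$.

Let $M$ be any real $2\times2$ matrix with

$$\det M\cdot\det DP(z^*)>0,\qquad (MK_1^{-1})_{12}\ne0. \tag{11}$$

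Replacing $M$ by $-M$ if necessary, assume that $(MK_1^{-1})_{12}$ has the sign of $(K_2)_{12}$.

The first row of $K_2T_1$ is

$$\big((K_2)_{11}+(K_2)_{12}(T_1)_{21},\ \ (K_2)_{12}(T_1)_{22}\big).$$

So we can choose $T_1$ of the form (10) to make it equal the first row of $MK_1^{-1}$. Then $T_2=MK_1^{-1}(K_2T_1)^{-1}$ has first row $(1,0)$ and positive determinant, so it also has the form (10).

By step 1, one of $\pm M$ is the Jacobian of a gait with fixed point $z^*$ and the original nominal displacement.

*3) The two gaits.* Take

$$M_1=\begin{bmatrix}\rho/2&n\\0&\pm\rho/4\end{bmatrix},\qquad M_2=M_1^{\mathsf T},$$

with the sign of $\det DP(z^*)$ in the lower right entry. Both matrices have spectral radius $\rho/2$.

The upper right entry of $M_1^N$ is a nonzero multiple of $n$. Hence $M_2^NM_1^N=(M_1^N)^{\mathsf T}M_1^N$ has spectral radius $\|M_1^N\|^2>1$ for large $n$.

Perturb $M_1$ and $M_2$ slightly so that both satisfy (11). Their spectral radii stay below $\rho$, and that of the product stays above 1. Changing the sign of either matrix affects none of these radii.

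Step 2 now supplies two gaits satisfying (i) and (ii). The Jacobian of $P_2^N\circ P_1^N$ at $z^*$ has an eigenvalue outside the closed unit disc, so $z^*$ is unstable. This proves (iii). ∎

## References

[1] K. S. Narkhede, M. S. Motahar, S. Veer, and I. Poulakakis, "Reactive gait composition with stability: Dynamic walking amidst static and moving obstacles," arXiv:2303.16165, 2023.

[2] E. R. Westervelt, J. W. Grizzle, and D. E. Koditschek, "Hybrid zero dynamics of planar biped walkers," *IEEE Trans. Autom. Control*, vol. 48, no. 1, pp. 42–56, 2003.

[3] C. Chevallereau, J. W. Grizzle, and C.-L. Shih, "Asymptotically stable walking of a five-link underactuated 3-D bipedal robot," *IEEE Trans. Robot.*, vol. 25, no. 1, pp. 37–50, 2009.

[4] C. Chevallereau, J. W. Grizzle, and C.-L. Shih, "Steering of a 3D bipedal robot with an underactuated ankle," in *Proc. IEEE/RSJ Int. Conf. Intell. Robots Syst.*, 2010.

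[5] C.-L. Shih, J. W. Grizzle, and C. Chevallereau, "From stable walking to steering of a 3D bipedal robot with passive point feet," *Robotica*, vol. 30, no. 7, pp. 1119–1130, 2012.

[6] M. S. Motahar, S. Veer, and I. Poulakakis, "Composing limit cycles for motion planning of 3D bipedal walkers," in *Proc. IEEE Conf. Decis. Control*, 2016, pp. 6368–6374.

[7] S. Veer, M. S. Motahar, and I. Poulakakis, "Almost driftless navigation of 3D limit-cycle walking bipeds," in *Proc. IEEE/RSJ Int. Conf. Intell. Robots Syst.*, 2017, pp. 5025–5030.

[8] K. A. Hamed, B. G. Buss, and J. W. Grizzle, "Exponentially stabilizing continuous-time controllers for periodic orbits of hybrid systems: Application to bipedal locomotion with ground height variations," *Int. J. Robot. Res.*, vol. 35, no. 8, pp. 977–999, 2016.

[9] R. D. Gregg, A. K. Tilton, S. Candido, T. Bretl, and M. W. Spong, "Control and planning of 3-D dynamic walking with asymptotically stable gait primitives," *IEEE Trans. Robot.*, vol. 28, no. 6, pp. 1415–1423, 2012.

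[10] S. Veer and I. Poulakakis, "Switched systems with multiple equilibria under disturbances: Boundedness and practical stability," *IEEE Trans. Autom. Control*, vol. 65, no. 6, pp. 2371–2386, 2020.

[11] S. Veer, M. S. Motahar, and I. Poulakakis, "Generation of and switching among limit-cycle bipedal walking gaits," arXiv:1703.07197, 2017.

[12] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.

[13] R. Montgomery, "Gauge theory of the falling cat," *Fields Inst. Commun.*, vol. 1, pp. 193–218, 1993.

[14] J. Kurzweil and J. Jarník, "Limit processes in ordinary differential equations," *Z. Angew. Math. Phys.*, vol. 38, pp. 241–256, 1987.

[15] H. J. Sussmann and W. Liu, "Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories," in *Proc. IEEE Conf. Decis. Control*, 1991.

[16] A. A. Agrachev and Y. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.
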